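# EXPONENTIAL BOTTLENECKS IN BALAS'S HIERARCHY OF RELAXATIONS FOR SET COVERING

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's hierarchy leads from the linear programming relaxation of a disjunctive program to its convex hull by basic steps, each of which merges two conjuncts. We show that the passage can be exponentially expensive however the steps are chosen, even when both ends have polynomial size. Our examples are set covering problems stated with one disjunction per row, with the nonnegativity constraints included in every conjunct. They have $m$ rows, polynomially many columns, and no minimal cover of more than three columns. Every sequence of basic steps creates a conjunct that needs $m^{\Omega(\sqrt m)}$ polyhedra, and passes through a hull-relaxation of extension complexity $2^{\Omega(\sqrt m)}$. The latter bound holds for every member of the hierarchy, other than the last, that closes a fixed fraction of the integrality gap for unit costs.

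The first bound applies to Berge's algorithm for listing minimal covers, under every ordering and bracketing of the rows. It is tight, up to the constant in the exponent, among problems with polynomially many columns and minimal covers. A second family, with $n$ columns and polynomially many rows and minimal covers, requires $2^{\Omega(\sqrt n)}$ polyhedra.

## 1. Introduction

An enumerative method needs relaxations that are strong enough to prune and small enough to solve. Balas [1] gave a systematic way of trading one quality for the other. The feasible set is written as an intersection of *conjuncts*, each a union of polyhedra. Its *hull-relaxation* replaces every conjunct by its closed convex hull. A *basic step* replaces two conjuncts by their intersection, written again as a union of polyhedra. Successive steps give a nested sequence of relaxations that ends with the convex hull of the feasible set. The choice of steps is raised as a practical problem in [1, Section 4], and has been studied since; see for instance [9].

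For a hard problem one expects the last relaxation to be large. Suppose, however, that the feasible set is a union of only polynomially many polyhedra, so that the first and last relaxations are both small. Can the steps be chosen so that those in between are small too?

We study this question for the set covering problem, in the statement with one disjunction per row given in [1, Section 2]. For general logical constraints, large intermediate results are familiar, since late constraints can contradict early ones (compare [5]). Covering constraints are monotone, and for them the question is an old one in another language. Merging the rows one at a time is Berge's algorithm [2] for listing the minimal transversals of a hypergraph.

Takata [12] found instances, of combined input and output size $s$, on which every order of the rows produces $s^{\Omega(\log\log s)}$ intermediate terms. This is the best lower bound known to us. Elbassioni [7] recently showed that Takata's instances cannot give a larger one. On the other side, Elbassioni [6] and Boros, Elbassioni and Makino [3] proved subexponential upper bounds for multiplication methods, the latter for Berge's algorithm with a suitable order. Lower bounds of another kind, on the variables needed for the convex hull of a single union of two polytopes, are due to Conforti, Di Summa and Faenza [4].

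We show that the subexponential upper bounds have the right order. For infinitely many $m$ we construct a covering problem with $m$ rows and polynomially many columns and minimal covers. With nonnegativity included in every conjunct, it has the following properties.

(a) Every sequence of basic steps creates a conjunct that needs $m^{\Omega(\sqrt m)}$ polyhedra. This raises Takata's bound to $2^{s^{\Omega(1)}}$, and extends it from orders to arbitrary bracketings.

(b) Every sequence passes through a hull-relaxation that needs $2^{\Omega(\sqrt m)}$ inequalities in any extended formulation. Thus no better way of writing down the relaxations removes the difficulty.

(c) For unit costs the linear programming bound is $1+o(1)$ and the optimum is $2$. Apart from the last, every member of the hierarchy with an extended formulation of size $2^{o(\sqrt m)}$ still gives the bound $1+o(1)$.

Minimal covers can be listed in quasi-polynomial time [8]; see also the output-dependent scheme of [6]. By (a), no such algorithm can work solely by merging sets of the original rows two at a time and listing their minimal covers.

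Section 2 translates the hierarchy into the language of covers. Section 3 gives the construction and proves (a). Section 4 proves (b) and (c). For an enlarged matrix, it also proves (b) when all the covering inequalities are inserted into every conjunct. Section 5 shows that (a) is tight, and determines the corresponding exponent in terms of the number of columns, up to logarithmic factors.

## 2. Basic Steps for the Set Covering Problem

Let $A$ be a 0-1 matrix without zero rows, with row set $V$, $|V|=m$, and $n$ columns. Column $j$ *covers* row $i$ if $a_{ij}=1$, and *misses* it otherwise. We will specify each column by the set of rows it misses. A set of columns is a *cover* of $B\subseteq V$ if no row of $B$ is missed by all of them. Let $\tau(B)$ be the number of inclusion-minimal covers of $B$, and put $N=\tau(V)$. We write $\chi^C$ for the incidence vector of a set $C$ of columns, and $e_j$ for a unit vector.

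Row $i$ defines the elementary disjunctive set

$$D_i=\{x\in\mathbb R^n \mid x_j\ge1\text{ for some } j \text{ with } a_{ij}=1\}.$$

For $B\subseteq V$, let

$$S(B)=\mathbb R^n_+\cap\bigcap_{i\in B}D_i=\bigcup_C\,(\chi^C+\mathbb R^n_+),\tag{2.1}$$

where $C$ ranges over the minimal covers of $B$. The set covering problem asks for the minimum of a nonnegative cost vector over $F=S(V)$.

We start from the conjuncts $S(\{i\})$, $i\in V$. In the terminology of [1], the constraints $x\ge0$ have been distributed by parallel basic steps. A basic step then replaces $S(B)$ and $S(B')$ by $S(B\cup B')$. Hence the regular forms that arise correspond to partitions $\pi$ of $V$ into *blocks*. By a *sequence* of basic steps we always mean one that ends with the single block $V$. The hull-relaxation associated with $\pi$ is

$$H(\pi)=\bigcap_{B\in\pi}P(B),\qquad P(B)=\operatorname{conv}S(B).$$

Each $P(B)$ is closed, being the sum of a polytope and $\mathbb R^n_+$. The partition into single rows gives

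$$P_0=\{x\ge0\mid Ax\ge\mathbf 1\},$$

and the partition with one block gives $\operatorname{conv}F$. By (2.1), the latter is the projection of a polyhedron with $N+n$ inequalities.

**Lemma 2.1.** *The least number of convex sets whose union is $S(B)$ is $\tau(B)$.*

*Proof.* Let $C\ne C'$ be minimal covers of $B$. The midpoint of $\chi^C$ and $\chi^{C'}$ has coordinates at least $1$ only on $C\cap C'$, which does not cover $B$. So no convex subset of $S(B)$ contains both points. The reverse inequality is (2.1). ||

Accordingly, we define the *width* $w(A)$ as the minimum, over all sequences of basic steps, of the largest $\tau(B)$ among the blocks that occur. Berge's algorithm corresponds to the sequences in which one block grows by one row at a time.

**Lemma 2.2.** *If $m\ge4$, every sequence of basic steps creates a block $B$ with $m/3\le|B|<2m/3$.*

*Proof.* The first block with at least $m/3$ rows is the union of two blocks with fewer than $m/3$ rows each. ||

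This proof does not use disjointness. Our lower bounds on the width therefore remain valid if a conjunct may be used in several steps.

**Example 2.1.** Let row $0$ be covered by a single column, which also covers rows $1,\dots,k$. Give each of the rows $1,\dots,k$ two further columns of its own. There is one minimal cover, but after row $0$ is deleted there are $2^k+1$.

In this example one avoids the growth by taking row $0$ first. In the next section every row plays the part of row $0$ for about $\sqrt m$ others.

## 3. The Number of Polyhedra in a Conjunct

Let $q\ge4$ be a prime power, and let $V$ be the point set of a projective plane of order $q$, so that $m=q^2+q+1$. The point-line incidence graph is regular and bipartite, and so has a perfect matching. We can thus list the lines as $L_v$, $v\in V$, each exactly once, with $v\in L_v$.

The matrix $A_q$ has row set $V$ and two kinds of columns:

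- for each $u\in V$, a *point column* $[u]$, which misses only row $u$;
- for each $v\in V$ and each $K\subseteq L_v\setminus\{v\}$ with $1\le|K|\le3$, a *line column* $[v,K]$, which misses exactly the rows of $L_v\setminus K$.

There are $n\le mq^3\le m^{5/2}$ columns. No row is redundant, since $[u]$ covers every row but $u$.

Any two point columns form a cover of $V$. Hence every nonempty $B$ has two disjoint minimal covers, and $S(B)$ is not convex. There are therefore no further parallel basic steps to consider.

**Lemma 3.1.** *Every minimal cover of $V$ has two or three columns. In particular, $N\le n^3$.*

*Proof.* Each column misses some row, so no single column is a cover. Line columns with the same $v$ all miss row $v$. A cover must therefore contain a point column, or else line columns belonging to two different lines. In either case these one or two columns leave at most one row uncovered, since two lines meet in one point. One more column of the cover takes care of that row. ||

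The next lemma comes from the standard second moment identity for projective planes.

**Lemma 3.2.** *Let $B\subsetneq V$ and $|B|=\beta m$. Then some $v\notin B$ satisfies*

$$\bigl|\,|L_v\cap B|-\beta(q+1)\,\bigr|\le\sqrt{\beta q}.\tag{3.1}$$

*If $\beta q\ge4$, this implies $|L_v\cap B|\ge\beta q/2$.*

*Proof.* Put $b=|B|$. Each point lies on $q+1$ lines and each pair of points on one, so

$$\sum_L|L\cap B|=(q+1)b,\qquad \sum_L|L\cap B|^2=b^2+qb.$$

Since $(q+1)^2=m+q$, it follows that

$$\sum_L\bigl(|L\cap B|-\beta(q+1)\bigr)^2=b^2+qb-\frac{(m+q)b^2}{m}=\beta q\,(m-b).$$

There are $m-b$ lines $L_v$ with $v\notin B$, and one of them contributes at most $\beta q$. Finally, $\sqrt{\beta q}\le\beta q/2$ when $\beta q\ge4$. ||

We state the lower bound in a form that allows arbitrary valid linear inequalities to be added to a conjunct.

**Theorem 3.3.** *For the matrix $A_q$, let $B\subsetneq V$, $|B|=\beta m$ and $\beta q\ge4$. If*

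$$S(B)\cap\operatorname{conv}F\ \subseteq\ S\ \subseteq\ \bigcap_{i\in B}D_i,$$

*then $S$ is not a union of fewer than $\lfloor\beta q/4\rfloor!$ convex sets. Consequently, for $q\ge12$,*

$$w(A_q)\ \ge\ \lfloor q/12\rfloor!\ =\ m^{\Omega(\sqrt m)}.$$

*Proof.* Take $v$ from Lemma 3.2. Let $W=L_v\cap B$ and $k=|W|\ge\beta q/2\ge2$. Each partition of $W$ into parts of size at most three defines a set of columns

$$C=\{[v,K]\mid K\text{ is a part}\}.$$

These columns exist because $v\notin W$. They cover all rows outside $L_v$, and they cover each row of $W$ exactly once. Thus $C$ is a minimal cover of $B$. There are at least $\lfloor k/2\rfloor!$ such partitions, as one sees by matching two fixed disjoint subsets of size $\lfloor k/2\rfloor$.

Fix distinct $a,b\in W$, and set

$$x^C=\chi^C+\tfrac12\bigl(e_{[a]}+e_{[b]}\bigr).$$

Both $C\cup\{[a]\}$ and $C\cup\{[b]\}$ cover $V$. Hence $x^C\in S(B)\cap\operatorname{conv}F\subseteq S$. For $C\ne C'$, the midpoint of $x^C$ and $x^{C'}$ has coordinates at least $1$ only on $C\cap C'$, so it lies outside some $D_i$ with $i\in B$. Each convex subset of $S$ therefore contains at most one $x^C$.

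For the last assertion, take $B$ from Lemma 2.2 and $S=S(B)$. ||

## 4. The Size and Strength of the Hull-Relaxations

A union of many polyhedra may have a simple convex hull. Moreover, the complicated part of one hull may be cut away when it is intersected with the others. We now show that $H(\pi)$ itself is complicated.

The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities describing a polyhedron that projects onto $P$. Equations are not counted. It does not increase on passing to a face, an affine section or a projection. We use the following theorem of Rothvoss [11]: *for even $k$, the perfect matching polytope of the complete graph on $k$ vertices has extension complexity $2^{\Omega(k)}$.*

For a finite set $E$, introduce a coordinate $y_K$ for each $K\subseteq E$ with $1\le|K|\le3$, and let

$$Q(E)=\operatorname{conv}\{y\ge0\mid\text{every } i\in E\text{ lies in some } K\text{ with } y_K\ge1\}.$$

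The inequalities $\sum_{K\ni i}y_K\ge1$, $i\in E$, are valid for $Q(E)$. The face on which they are all tight is the convex hull of the partitions of $E$ into parts of size at most three. Allowing only pairs, and one fixed singleton if $|E|$ is odd, gives a perfect matching polytope as a further face. Hence

$$\operatorname{xc}(Q(E))\ge2^{\Omega(|E|)}.\tag{4.1}$$

**Lemma 4.1.** *Let $\pi$ be a partition of the rows of $A_q$, let $B\in\pi$, and let $v\notin B$ satisfy $|L_v\cap B|\ge3$. Choose distinct $a,b\in L_v\cap B$, and put $E=(L_v\cap B)\setminus\{a,b\}$. Then $H(\pi)$ has a face affinely isomorphic to $Q(E)$.*

*Proof.* Let $\rho=[v,\{a,b\}]$. Set all coordinates to zero except $x_{[a]}$, $x_{[b]}$, $x_\rho$, and $y_K=x_{[v,K]}$ for $K\subseteq E$. The covering inequalities of rows $a$, $b$ and $v$ are valid for $H(\pi)$, and now read

$$x_{[b]}+x_\rho\ge1,\qquad x_{[a]}+x_\rho\ge1,\qquad x_{[a]}+x_{[b]}\ge1.\tag{4.2}$$

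Require all three to be tight, which means $x_{[a]}=x_{[b]}=x_\rho=\frac12$. These conditions define a face of $H(\pi)$. We claim that a point $x$ satisfying them belongs to $H(\pi)$ if and only if $2y\in Q(E)$.

(i) Suppose $x\in H(\pi)$. Write $x$ as a convex combination, with positive weights, of points of $S(B)$. Each of these points vanishes where $x$ does. It also satisfies the first two inequalities of (4.2) with equality, since they are valid for $S(B)$. As the point lies in $D_a\cap D_b$, its coordinates $(x_{[a]},x_{[b]},x_\rho)$ are either $(1,1,0)$ or $(0,0,1)$. Each kind has total weight $\frac12$.

Column $\rho$ misses all of $E$, so a point of the second kind has its $y$-part in $Q(E)$. A point of the first kind has a nonnegative $y$-part. Since $Q(E)$ is closed under adding nonnegative vectors, $2y\in Q(E)$.

(ii) Suppose $2y\in Q(E)$. The pair $\{[a],[b]\}$ covers $B$. So does $\rho$ together with any family of columns $[v,K]$, $K\subseteq E$, that covers $E$. Hence

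$$x=\tfrac12\bigl(e_{[a]}+e_{[b]}\bigr)+\tfrac12\bigl(e_\rho+2y\bigr)\in P(B).$$

Any other block $B'$ contains neither $a$ nor $b$, so each of $[a]$ and $[b]$ covers $B'$ by itself. As $x\ge\frac12e_{[a]}+\frac12e_{[b]}$, we get $x\in P(B')$. ||

Next we bound the strength of the relaxations. Let

$$z(\pi)=\min\Bigl\{\sum_jx_j\Bigm| x\in H(\pi)\Bigr\}.$$

For the one-block partition, $z=2$. For the partition into single rows, $z=m/(m-1)$. Indeed, each column covers at most $m-1$ rows, and weight $1/(m-1)$ on every point column is feasible.

**Lemma 4.2.** *If all blocks of $\pi$ have at most $b$ rows, where $2\le b\le m$ is an integer, then $z(\pi)\le1+b/m$.*

*Proof.* Give weight $\lambda=1/(m-b/2)$ to every point column and weight zero to the line columns. Enlarge any given block to a set $B$ of $b$ rows. Each $[u]$ with $u\notin B$ covers $B$, and so does each pair of point columns $[u],[u']$ with $u,u'\in B$. Our vector is the convex combination that gives weight $\lambda$ to each of these $m-b$ single columns and spreads weight $\lambda b/2$ evenly over these pairs. It therefore lies in $H(\pi)$. Its cost is $m/(m-b/2)\le1+b/m$. ||

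**Theorem 4.3.** *There are absolute constants $c,k_0>0$ with the following property. Let $\pi$ be a partition of the rows of $A_q$ into at least two blocks, and let $\varepsilon\ge k_0/q$. Suppose that either*

*(i) some block has at least $\varepsilon m$ rows, or*

*(ii) $z(\pi)\ge1+\varepsilon$.*

*Then $\operatorname{xc}(H(\pi))\ge2^{c\varepsilon q}$. In particular, every sequence of basic steps for $A_q$ passes through a hull-relaxation of extension complexity $2^{\Omega(\sqrt m)}$.*

*Proof.* Take $k_0\ge6$. In case (i), Lemmas 3.2 and 4.1 give a face isomorphic to $Q(E)$ with $|E|\ge\varepsilon q/2-2$. For $k_0$ large enough, (4.1) yields the bound. In case (ii) we have $\varepsilon>2/m$, so Lemma 4.2 implies (i). The last assertion follows from Lemma 2.2. ||

A recent preprint of Pelleriti and Pokutta [10, Main Theorem 4] proves the following. There is a constant $\Delta$ such that, for every large $k$, some graph with $k$ vertices and maximum degree at most $\Delta$ has a stable set polytope whose semidefinite extended formulations need matrices of order $2^{\Omega(k)}$. We use this result only in the next corollary.

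**Corollary 4.4.** *Theorem 4.3 also holds for semidefinite extension complexity, with other constants.*

*Proof.* It suffices to obtain the stable set polytope of such a graph as a projection of a face of $Q(E)$ whenever $|E|\ge3\Delta k$.

Use one element for each edge, and allow its singleton as a part. For a vertex with incident edges $f_1,\dots,f_d$, use new elements $p_1,\dots,p_{2d}$, indexed cyclically. Allow the parts $\{p_{2l-1},p_{2l},f_l\}$ and $\{p_{2l},p_{2l+1}\}$ for $l=1,\dots,d$.

A partition into allowed parts uses, at each such vertex, either all the triples or all the pairs. The vertices that use triples form a stable set, and every stable set of these vertices arises. An isolated vertex is represented by two elements that may be paired or left single. Unused elements are forced to be singletons. ||

Balas recommends strengthening the proper conjuncts with linear constraints by parallel basic steps. One may therefore add the redundant inequalities $Ax\ge\mathbf 1$ and insert all of them into every conjunct. This gives

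$$H^+(\pi)=\bigcap_{B\in\pi}\operatorname{conv}\bigl(S(B)\cap P_0\bigr).$$

These hulls are again closed, because all the polyhedra involved have recession cone $\mathbb R^n_+$. Theorem 3.3 already applies to the strengthened conjuncts. Lemma 4.2 does not extend to $H^+$, but the bottleneck in extension complexity does, once a few more columns are supplied.

Let $A_q^+$ arise from $A_q$ by allowing $|K|\le4$ in the line columns and adding, for each set of two to five rows, a column that misses exactly that set. There are $O(m^5)$ columns. The proof of Lemma 3.1 shows that every minimal cover has at most six of them. So both ends of the hierarchy still have polynomial size.

**Theorem 4.5.** *For $A_q^+$, every sequence of basic steps passes through a partition $\pi$ with $\operatorname{xc}(H^+(\pi))\ge2^{\Omega(\sqrt m)}$.*

*Proof.* Take $B\in\pi$ from Lemma 2.2 and $v$ from Lemma 3.2. For large $q$, (3.1) allows us to choose distinct rows

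$$r_1,r_2,r_3,s_1,s_2\in L_v\cap B,\qquad t_1,t_2,t_3\in L_v\setminus B.$$

The set $E$ of the remaining rows of $L_v\cap B$ has size $\Omega(q)$. We use the following columns, and denote their coordinates by the same letters:

- $\alpha_i$, for $i=1,2,3$, which misses $t_i,s_1,s_2$ and the two rows $r_l$ with $l\ne i$;
- $\rho_k=[v,\{s_k,r_1,r_2,r_3\}]$, for $k=1,2$, and $\sigma=[v,\{s_1,s_2\}]$;
- $y_K=[v,K]$, for $K\subseteq E$ with $1\le|K|\le3$.

Set all other coordinates to zero. The inequalities of the rows $t_i$, $r_i$ and $s_k$ become

$$\sum_{l\ne i}\alpha_l\ge1,\qquad \alpha_i+\rho_1+\rho_2\ge1,\qquad \rho_k+\sigma\ge1.\tag{4.3}$$

Every other row is covered by all three $\alpha_i$, so (4.3) and nonnegativity describe $P_0$ on this subspace. Now fix

$$\alpha_1=\alpha_2=\alpha_3=\tfrac34,\qquad\rho_1=\rho_2=\sigma=\tfrac12.$$

We claim that such a point $x$ lies in $H^+(\pi)$ if and only if $2y\in Q(E)$. The theorem then follows from (4.1).

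(i) Write $x\in H^+(\pi)$ as a convex combination, with positive weights, of points of $S(B)\cap P_0$. Rows $s_1,s_2$ are tight, so each point has $(\rho_1,\rho_2,\sigma)=(0,0,1)$ or $(1,1,0)$. Each kind has total weight $\frac12$. For the first kind, all $\alpha_i\ge1$. For the second, $\sum\alpha_i\ge\frac32$, with equality only if all $\alpha_i=\frac12$. At $x$ we have $\sum\alpha_i=\frac94=\frac12(3+\frac32)$, so equality holds throughout. A point of the second kind must then satisfy the disjunctions of $E$ through its $y$-part. Hence $2y\in Q(E)$.

(ii) Let $2y\in Q(E)$. Then $x$ is the midpoint of

$$(\alpha;\rho;\sigma;y)=(1,1,1;\,0,0;\,1;\,0)\quad\text{and}\quad(\tfrac12,\tfrac12,\tfrac12;\,1,1;\,0;\,2y),$$

both of which lie in $\operatorname{conv}(S(B)\cap P_0)$. It is also the average of the three points obtained from $x$ by replacing $\alpha$ with a permutation of $(1,1,\frac14)$. These satisfy (4.3). They lie in $S(V\setminus B)$, since any two of the $\alpha_i$ cover $V\setminus B$. Thus $x$ belongs to the hull of every other strengthened conjunct as well. ||

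## 5. Sharpness of the Bounds

We first show that the square root in our exponents cannot be improved. Upper bounds of this form, and the method of ordering rows by recursive splitting, are due to [3] and [6]. We claim no novelty for the next theorem, and prove it only to make the comparison self-contained.

**Theorem 5.1.** *The rows of any covering matrix can be ordered so that every initial segment $B$ satisfies*

$$\tau(B)\le\min\Bigl\{\,N^{\sqrt m}(n+1)^{\lceil\sqrt m\rceil},\ \ N^{1+\sqrt n\ln m}(n+1)^{\lceil\sqrt n\rceil}\Bigr\}.$$

*Proof.* We need two observations. First, $\tau(B\cup B')\le\tau(B)\tau(B')$, since a minimal cover of a union is a union of minimal covers.

Second, let $M(O)$ be the set of rows missed by all columns of a set $O$. Then $\tau(M(O))\le N$. Indeed, if $C$ is a minimal cover of $M(O)$, then $C\cup O$ contains a minimal cover $C'$ of $V$, and $C=C'\setminus O$.

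Fix an integer $\theta\ge1$. Call $X\subseteq V$ *simple* if no subset of $X$ has a minimal cover of more than $\theta$ columns. A column *splits* $X$ if it covers some but not all rows of $X$. We order rows recursively, starting with $X=V$. A simple set is ordered arbitrarily. Otherwise we choose a splitting column by one of the rules below, put the rows it misses before the rows it covers, and order both parts recursively.

Consider an initial segment $B$, and follow the recursion down to the simple set $X$ containing its last row. Let $r$ be the number of steps that enter the covered part. For such a step, with column $j$, let $O$ consist of the columns of the earlier steps that entered the missed part.

The set $M(O\cup\{j\})$ contains the part passed over at this step. Each of its rows leaves the path at this step or at an earlier step that entered the covered part, and so precedes $X$. Hence $B$ is the union of $r$ such sets and a subset of $X$. This gives

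$$\tau(B)\le N^r(n+1)^\theta.\tag{5.1}$$

If a set $X$ is not simple, its rows contain an identity submatrix of order $\theta+1$, formed by columns of a minimal cover and their private rows. This permits two rules.

(i) Choose a column of that submatrix. It splits $X$ and misses at least $\theta$ of its rows. Thus $r\le m/\theta$.

(ii) Call a row of $X$ *heavy* if at least $\theta$ columns that split $X$ miss it. The submatrix shows that heavy rows exist. Choose a splitting column that misses at least a fraction $\theta/n$ of them. A row that is heavy in a subset of $X$ is heavy in $X$. So the number of heavy rows never increases along the path, and each of the $r$ steps multiplies it by at most $1-\theta/n$. Thus $r\le1+(n/\theta)\ln m$.

Use rule (i) with $\theta=\lceil\sqrt m\rceil$ or rule (ii) with $\theta=\lceil\sqrt n\rceil$, whichever gives the smaller bound. ||

**Corollary 5.2.** *If $n$ and $N$ are polynomially bounded in $m$, then $w(A)\le m^{O(\sqrt m)}$. In particular, $w(A_q)=m^{\Theta(\sqrt m)}$.*

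Along the order of Theorem 5.1, each $H(\pi)$ has an extended formulation with at most $\tau(B)+n+m$ inequalities. So the exponent $\sqrt m$ in the last assertion of Theorem 4.3 is also optimal for such problems, up to a factor $O(\log m)$.

The matrices $A_q$ have too many columns to test the second bound of Theorem 5.1. For that we need a construction in which different rows share the columns that cause the growth.

**Theorem 5.3.** *For every prime $p\ge47$ there is a covering matrix $A$ with $n=3p^2$ columns and $2p^3$ rows, none of them redundant, in which every minimal cover has at most eight columns and*

$$w(A)\ge2^{p/20}=2^{\Omega(\sqrt n)}.$$

For these matrices Theorem 5.1 gives $w(A)\le2^{O(\sqrt n\log^2n)}$.

*Proof.* The rows are $(i;a,b,c)$, with *layer* $i\in\mathbb Z_2$ and $a,b,c\in\mathbb Z_p$. The columns are $g(i,s,t,k)$ and $h(i,u,d)$, with $i\in\mathbb Z_2$, $s,t,u,d\in\mathbb Z_p$ and $k\in\{1,2\}$. They miss the following rows.

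| Column | Missed in layer $i$ | Missed in layer $i+1$ |
|---|---|---|
| $g(i,s,t,k)$ | $a=s$ | $b=s,\ a\ne t$ |
| $h(i,u,d)$ | $b-a=u,\ c=d$ | $c=d+ua$ |

The index $k$ only distinguishes two copies of a column. Define the *successors* of a row $v=(i;a,b,c)$ by

$$v_t=\bigl(i+1;\ t,\ a,\ c+t(b-a)\bigr),\qquad t\in\mathbb Z_p.$$

For a nonempty $T\subseteq\mathbb Z_p$ and any choice of $k_t\in\{1,2\}$, the columns

$$h(i,b-a,c),\qquad g(i,a,t,k_t)\quad(t\in T)\tag{5.2}$$

leave uncovered exactly $v$ and the successors $v_t$ with $t\notin T$. Taking $T=\mathbb Z_p$ shows that no row is redundant.

(i) *Minimal covers are small.* Let $C$ cover all rows, and fix $i$. We show that at most four columns of $C$ suffice to cover layer $i+1$. If the conditions $a\ne t$ are dropped from the table, the rows of this layer missed by any one column form an affine subspace of $\mathbb Z_p^3$. Let $U$ be the intersection of these subspaces over $C$. If $U$ is empty, then at most four of them already have empty intersection, and we are done.

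Suppose $U\ne\emptyset$. Since $C$ covers $U$, it contains a column $g(i,s,\cdot,\cdot)$. All columns $g(i,\cdot,\cdot,\cdot)$ of $C$ have the same $s$, and $b=s$ on $U$.

We claim that $a$ is constant on $U$. If it is not, then $C$ contains no column $g(i+1,\cdot,\cdot,\cdot)$, which would fix $a$, and no column $h(i+1,\cdot,\cdot)$, which would fix $b-a$. It also contains at most one column $h(i,u,d)$, since two distinct equations $c=d+ua$ are inconsistent or fix $a$. But then every column of $C$ misses the row $(i;s,s+u,d)$, where $u,d$ are arbitrary if $C$ has no $h$-column. This is a contradiction.

So $a=t$ on $U$ for some $t$. As $C$ covers $U$, it contains a column $g(i,s,t,k)$, and this column covers all of $U$. Together with at most three columns whose subspaces cut out $U$, it covers the layer. Applying this to both layers shows that a minimal cover has at most eight columns.

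(ii) *Some block has many minimal covers.* Let $B$ be the block given by Lemma 2.2, and let $\beta\in[\frac13,\frac23]$ be its fraction of the rows. Start at a uniformly random row $r_0$, and move to uniformly random successors $r_1,r_2,\dots$. Every row has $p$ successors and $p$ predecessors. Hence a step takes the uniform distribution on one layer to the uniform distribution on the other.

Fix $r_0=(i;a,b,c)$, and let $t_1,t_2,t_3$ be the first three choices. The coordinates of $r_3$ are

$$\bigl(t_3,\ t_2,\ c+t_1(b-a)+t_2(a-t_1)+t_3(t_1-t_2)\bigr).$$

Given $t_2$ and $t_3$, the last coordinate is uniform unless $b-a-t_2+t_3=0$, which has probability $1/p$. Thus, given $r_0$, each of $r_3$ and $r_4$ is within total variation distance $1/p$ of the uniform distribution on its layer. Choosing $\ell\in\{3,4\}$ uniformly at random, we obtain

$$\Pr[r_0\notin B,\ r_\ell\in B]\ \ge\ (1-\beta)(\beta-1/p)\ \ge\ \tfrac29-\tfrac1p\ \ge\ \tfrac15.$$

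On this event, one of the first four steps enters $B$ from outside. The steps are identically distributed, so $\Pr[r_0\notin B,\ r_1\in B]\ge\frac1{20}$. Therefore, for some $v\notin B$, the set $T=\{t\mid v_t\in B\}$ has at least $p/20$ elements.

For this $v$ and $T$, each of the $2^{|T|}$ families (5.2) covers $B$. A minimal cover of $B$ inside such a family keeps all its $g$-columns, since only $g(i,a,t,k_t)$ covers $v_t$. These minimal covers are therefore distinct, and $\tau(B)\ge2^{p/20}$. ||

## References

[1] E. Balas, "Disjunctive Programming and a Hierarchy of Relaxations for Discrete Optimization Problems." Carnegie-Mellon University, 1983; *SIAM Journal on Algebraic and Discrete Methods*, 6, 1985, p. 466-486. Section numbers refer to the report.

[2] C. Berge, *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, 1989.

[3] E. Boros, K. Elbassioni and K. Makino, "Left-to-Right Multiplication for Monotone Boolean Dualization." *SIAM Journal on Computing*, 39, 2010, p. 3424-3439.

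[4] M. Conforti, M. Di Summa and Y. Faenza, "Balas Formulation for the Union of Polytopes Is Optimal." *Mathematical Programming*, 180, 2020; arXiv:1711.00891.

[5] A. de Colnet and S. Mengel, "Lower Bounds on Intermediate Results in Bottom-Up Knowledge Compilation." *Proceedings of AAAI*, 2022.

[6] K. Elbassioni, "On the Complexity of the Multiplication Method for Monotone CNF/DNF Dualization." *Proceedings of ESA*, 2006.

[7] K. Elbassioni, "Unconditional Lower Bounds for the Fredman–Khachiyan (and Other) Algorithms for Monotone Boolean Duality Testing." arXiv:2610.34474, 2026.

[8] M. L. Fredman and L. Khachiyan, "On the Complexity of Dualization of Monotone Disjunctive Normal Forms." *Journal of Algorithms*, 21, 1996, p. 618-628.

[9] D. J. Papageorgiou and F. Trespalacios, "Pseudo Basic Steps: Bound Improvement Guarantees from Lagrangian Decomposition in Convex Disjunctive Programming." *EURO Journal on Computational Optimization*, 6, 2018; arXiv:2501.15345.

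[10] N. Pelleriti and S. Pokutta, "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence." arXiv:2612.35578, 2026.

[11] T. Rothvoss, "The Matching Polytope Has Exponential Extension Complexity." *Journal of the ACM*, 64, 2017, Article 41.

[12] K. Takata, "A Worst-Case Analysis of the Sequential Method to List the Minimal Hitting Sets of a Hypergraph." *SIAM Journal on Discrete Mathematics*, 21, 2007, p. 936-946.
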